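# Sharp factors for the linear scalarization of quasi proper efficient solutions and existence of proper subgradients in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Jiménez, Luc and Novo characterized $(C,h)$-quasi proper efficient solutions by linear scalarization when $C$ is coradiant and a near subconvexlikeness condition holds. We extend their theorem to problems with $n$ objectives in which this condition holds only up to a constant $K\ge1$. The scalar error is then multiplied by an explicit factor, at most $K^{\lceil\log_2n\rceil}$, and the factor that we obtain for convex $C$ is the best possible in terms of $n$ and $K$. For convex problems and $C=q+D$, where the ordering cone $D$ is not a ray and $q\in D\setminus\{0\}$, we determine the best factor for every error function $h$. Under continuity and nondegeneracy assumptions, we characterize the pairs $(C,h)$ for which linear scalarization is exact on all convex problems. Finally, we prove that proper subgradients exist when the perturbed graph is covered by up to $n$ suitable convex cones instead of one, and that the number $n$ is optimal.

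**Keywords** Multiobjective optimization · Quasi efficiency · Linear scalarization · Near subconvexlikeness · Vector subdifferential

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

An approximate solution in the sense of Kutateladze [15] is optimal up to a fixed error. For a quasi solution in the sense of Loridan [16], the error is proportional to the distance to the competing point. More general errors were considered in [9,10]. Huerga, Jiménez, Luc and Novo [13] brought these concepts together by describing the error through a set $C$ in the objective space and a function $h$ of the decision variables.

The basic tool for computing such solutions is linear scalarization. Quasi minimizers of suitable weighted sums are always $(C,h)$-quasi proper efficient. By [13, Theorem 6 and Corollary 2], the converse holds at $x_0$ if $C$ is coradiant and the mapping $x\mapsto f(x)-f(x_0)+h(x,x_0)C$ is nearly subconvexlike in the sense of [19]. Earlier results of this kind can be found in [7,8] for a fixed error and in [9] for weak solutions. Gutiérrez [6] later studied further quasi efficiency concepts and their linear scalarization under convexity assumptions. The sufficient condition for near subconvexlikeness recalled in [13, Remark 7] requires the problem, the set $C$ and the function $h(\cdot,x_0)$ all to be convex.

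Without convexity one usually turns to nonlinear functionals, as in [13, Theorem 7] and, for a fixed error, in [3–5]. The approximation factors of scalarizations studied in [11] are of a different nature, since they multiply the objective values and not the error. To our knowledge, it has not been determined how much accuracy a weighted sum loses when near subconvexlikeness fails.

We answer this question for problems with $n$ objectives and coradiant sets $C$. First, we relax near subconvexlikeness by a constant $K\geq 1$ and obtain linear scalarization with the error multiplied by $K^{\lceil\log_2n\rceil}$. For convex $C$ the factor improves to

$$\Lambda_n(K):=\frac{(2^{\nu+1}-n)K^{\nu}+2(n-2^{\nu})K^{\nu+1}}{n},\qquad \nu=\lfloor\log_2n\rfloor, \tag{1}$$

and no smaller function of $n$ and $K$ works. The case $K=1$ is [13, Theorem 6]. Second, for convex problems with $C=q+D$, $q\in D\setminus\{0\}$ and $D$ not a ray, we show that the best factor is exactly an $n$-point Jensen constant of $h$. This requires no regularity of $h$. For instance, the best factor is $\min\{m,n\}^{1/p-1}$ for the $\ell_p$ quasi-norm on $\mathbb R^m$, $0<p<1$, and there is no finite factor for $h(x,z)=\|x-z\|^p$. The device behind the lower bounds also yields a sharp extension of the existence theorem for proper subgradients [13, Theorem 8].

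Section 2 fixes the notation. Section 3 introduces the convexity constants and proves the auxiliary results. Section 4 contains the scalarization theorems, their optimality and a criterion for exactness. Section 5 deals with subdifferentials, and Section 6 concludes.

## 2 Preliminaries

We write $\operatorname{int}$, $\operatorname{cl}$, $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{cone}$ for the interior, closure, convex hull, affine hull and generated cone. Cones contain $0$ and need not be convex. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm. Standard facts of convex analysis are taken from [17].

The space $\mathbb R^n$ is ordered by a closed convex pointed cone $D\ne\{0\}$. For $\emptyset\neq E\subset\mathbb R^n$ we put

$$E^+=\{\xi:\langle\xi,e\rangle\ge0\ \ \forall e\in E\},\qquad \kappa_E(\xi)=\inf_{e\in E}\langle\xi,e\rangle .$$

Since $D$ has a compact convex base, the set $D^{s+}=\{\xi:\langle\xi,d\rangle>0\ \forall d\in D\setminus\{0\}\}$ is nonempty and open.

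As in [13], $\overline{\mathcal H}$ is the family of nonempty sets $C\subset\mathbb R^n\setminus\{0\}$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$. The family $\mathcal G(C)$ consists of the solid pointed convex cones $D'$ with $D\setminus\{0\}\subset\operatorname{int}D'$ and $C\cap(-\operatorname{int}D')=\emptyset$. A set $C$ is coradiant if $\theta C\subset C$ for all $\theta\ge1$. We write $\widetilde C=\operatorname{cl}(C+D)$.

We fix $x_0\in\mathbb R^m$ and a function $h:\mathbb R^m\times\mathbb R^m\to\mathbb R_+$ with $h(x,z)>0$ for $x\ne z$. We consider problems

$$\operatorname{Min}\{f(x):x\in S\}, \tag{$\mathcal P$}$$

where $x_0\in S\subset\mathbb R^m$ and $f:S\to\mathbb R^n$. The trivial case $S=\{x_0\}$ is excluded. Throughout,

$$U=S-x_0,\qquad g(u)=f(x_0+u)-f(x_0),\qquad h_0(u)=h(x_0+u,x_0).$$

Problem $(\mathcal P)$ is *convex* if $S$ is convex and $f$ is $D$-convex, that is, $\alpha f(x)+(1-\alpha)f(z)\in f(\alpha x+(1-\alpha)z)+D$ for $x,z\in S$ and $\alpha\in[0,1]$.

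**Definition 1** Let $C\in\overline{\mathcal H}$.

(i) ([13, Definition 3]) The point $x_0$ is a *$(C,h)$-quasi proper efficient solution*, written $x_0\in\operatorname{QPE}(f,S,C,h)$, if there is $D'\in\mathcal G(C)$ such that
$$g(u)+h_0(u)c\notin-\operatorname{int}D',\qquad\forall u\in U\setminus\{0\},\ \forall c\in C .$$

(ii) The point $x_0$ is *linearly scalarizable with factor* $R\in[1,+\infty)$ if there is $\xi\in D^{s+}\cap C^+$ such that
$$\langle\xi,g(u)\rangle+R\,\kappa_C(\xi)\,h_0(u)\ge0,\qquad\forall u\in U. \tag{2}$$

In the notation of [13], (2) reads $x_0\in\operatorname{SAE}_S(f,\xi,R\kappa_C(\xi))$. It remains true if $R$ is increased. By [13, Theorem 4(c)], it implies $x_0\in\operatorname{QPE}(f,S,C,Rh)$.

The following separation lemma is classical (see [12]).

**Lemma 1** *Let $N\subset\mathbb R^n$ be a closed cone with $N\cap(-D)=\{0\}$.*

*(a) For every finite set $\Xi\subset D^{s+}$ there are $\delta>0$ and a solid pointed convex cone $D'$ such that $D\setminus\{0\}\subset\operatorname{int}D'$, $N\cap(-\operatorname{int}D')=\emptyset$, and $\langle\xi,d\rangle\ge\delta\|d\|$ for all $\xi\in\Xi$, $d\in D'$.*

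*(b) If $N$ is convex, then $D^{s+}\cap N^+\ne\emptyset$.*

*Proof* Let $B$ be a compact convex base of $D$ and let $B_\eta$ be its closed $\eta$-neighbourhood. For small $\eta>0$, the compact convex set $B_\eta$ misses $-N$, and every $\xi\in\Xi$ is positive on it. Then $D'=\operatorname{cone}B_\eta$ satisfies (a). Part (b) follows by strictly separating $N$ and $-B$. ∎

## 3 Quasi efficiency and convexity constants

For $C\in\overline{\mathcal H}$ and $\lambda>0$, let

$$Q_\lambda=\operatorname{cl}\operatorname{cone}\{g(u)+\lambda h_0(u)c+d:\ u\in U,\ c\in C,\ d\in D\}.$$

The near $D$-subconvexlikeness assumed in [13, Theorem 6] means that $Q_1$ is convex, or equivalently that $Q_1+Q_1\subset Q_1$. This is the case $K=1$ of the next definition.

**Definition 2** Let $K\ge1$. Problem $(\mathcal P)$ is *$K$-nearly subconvexlike* at $x_0$ if
$$Q_{K^{j+1}}+Q_{K^{j+1}}\subset Q_{K^j},\qquad j=0,1,2,\dots$$

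We also measure separately the nonconvexity of $C$ and of $h$. With the convention $\inf\emptyset=+\infty$, put

$$\gamma(C)=\inf\{\gamma\ge1:\gamma\operatorname{conv}C\subset\widetilde C\},\qquad \hat h(u)=\inf_{0<t\le1}\frac{h_0(tu)}{t}\quad(u\ne0).$$

The first infimum is attained when it is finite, and $\gamma(C)=1$ if and only if $\widetilde C$ is convex.

**Definition 3** A *$k$-configuration* consists of at most $k$ points $u_i\in\mathbb R^m$ with $0\notin\Delta:=\operatorname{conv}\{u_i\}$, together with weights $\alpha_i>0$ of sum one. Its barycenter is $\bar u=\sum_i\alpha_iu_i$, and we set
$$\hat h_\Delta(\bar u)=\sup_{\delta>0}\ \inf\{\hat h(v):v\in\Delta,\ \|v-\bar u\|<\delta\}.$$
The *$k$-point Jensen constant* $J_k(h)$ is the infimum of the numbers $J\ge1$ such that
$$\hat h_\Delta(\bar u)\le J\sum_i\alpha_i\hat h(u_i)\qquad\text{for every $k$-configuration.}$$

This infimum is also attained when it is finite. We always have $\hat h_\Delta(\bar u)\le\hat h(\bar u)$, with equality if $\hat h$ is lower semicontinuous at $\bar u$.

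**Lemma 2** *Let $C\in\overline{\mathcal H}$ be coradiant and let $\lambda>0$.*

*(a) We have $Q_\lambda+D\subset Q_\lambda$. Moreover, $a\,g(u)+\sigma c\in Q_\lambda$ whenever $u\in U$, $c\in\widetilde C$, $a\ge0$ and $\sigma\ge\lambda a h_0(u)$. In particular, $C\subset Q_\lambda$, and $Q_\mu\subset Q_\lambda$ for $\mu\ge\lambda$.*

*(b) Let $x_0\in\operatorname{QPE}(f,S,C,h)$ and $R\ge1$. If every sum of $n$ elements of $Q_R$ belongs to $Q_1$, then $x_0$ is linearly scalarizable with factor $R$.*

*Proof* (a) The positive multiples of the generators of $Q_\lambda$ form a dense subset of $Q_\lambda$ that is stable under addition of $D$. Hence $Q_\lambda+D\subset Q_\lambda$.

If $ah_0(u)>0$ and $c\in C$, then $ag(u)+\sigma c=a(g(u)+\lambda h_0(u)\theta c)$ for some $\theta\ge1$. This vector lies in $Q_\lambda$ because $C$ is coradiant. Adding elements of $D$ and taking limits extends the conclusion to $c\in\widetilde C$. Fixing $u\ne0$ and $\sigma>0$ and letting $a\downarrow0$, we get $\operatorname{cone}\widetilde C\subset Q_\lambda$. This settles the remaining case $ah_0(u)=0$, in which $ag(u)=0$.

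(b) Let $D'$ be as in Definition 1(i). The relation in that definition also holds for $u=0$, because $D'\in\mathcal G(C)$. Since $D+\operatorname{int}D'\subset\operatorname{int}D'$, we obtain $Q_1\cap(-\operatorname{int}D')=\emptyset$, and so $Q_1\cap(-D)=\{0\}$.

By Carathéodory's theorem for cones, each element of $\operatorname{conv}Q_R$ is a sum of $n$ elements of $Q_R$. Thus $\operatorname{cl}\operatorname{conv}Q_R\subset Q_1$, and Lemma 1(b) provides $\xi\in D^{s+}\cap Q_R^+$. By (a), $\xi\in C^+$. Taking the infimum over $c\in C$ in $\langle\xi,g(u)+Rh_0(u)c\rangle\ge0$ gives (2). ∎

**Remark 1** Let $C\in\overline{\mathcal H}$ be coradiant with $\gamma=\gamma(C)<+\infty$. To prove that every sum of $k$ elements of $Q_{\gamma\mu}$ lies in $Q_\lambda$, it suffices to show that $Q_\lambda$ contains all vectors

$$z=\sum_{i=1}^ka_ig(u_i)+\mu\sigma c,\qquad a_i\ge0,\quad u_i\in U,\quad c\in\widetilde C,\quad\sigma=\sum_{i=1}^ka_ih_0(u_i). \tag{3}$$

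Indeed, $Q_\lambda$ is closed and stable under addition of $D$, so we need only consider sums $\sum_ia_i(g(u_i)+\gamma\mu h_0(u_i)c_i)$ with $c_i\in C$. These have the form (3) because $\gamma\operatorname{conv}C\subset\widetilde C$.

The next result links Definitions 2 and 3.

**Proposition 1** *Let $(\mathcal P)$ be convex, let $C\in\overline{\mathcal H}$ be coradiant, and suppose that $R=\gamma(C)J_k(h)$ is finite. For every $\lambda>0$, each sum of $k$ elements of $Q_{\lambda R}$ belongs to $Q_\lambda$. In particular, $(\mathcal P)$ is $K$-nearly subconvexlike at $x_0$ for every finite $K\ge\gamma(C)J_2(h)$.*

*Proof* Put $J=J_k(h)$ and take $z$ as in (3) with $\mu=\lambda J$. Let $I=\{i:a_i>0\}$.

Suppose that $0=\sum_{i\in I}b_iu_i$ for some convex combination. By $D$-convexity, $\sum_{i\in I}b_ig(u_i)\in g(0)+D=D$. Replace $a_i$ by $a_i-\tau b_i$ for $i\in I$, where $\tau=\min\{a_i/b_i:b_i>0\}$, and leave $\sigma$ unchanged. This makes $I$ smaller and subtracts an element of $D$ from $z$. Since $Q_\lambda+D\subset Q_\lambda$, after finitely many steps we may assume that $\sigma\ge\sum_{i\in I}a_ih_0(u_i)$ and that either $I=\emptyset$ or $0\notin\Delta:=\operatorname{conv}\{u_i:i\in I\}$. If $I=\emptyset$, Lemma 2(a) gives $z\in Q_\lambda$.

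Otherwise put $s=\sum_{i\in I}a_i$ and $\alpha_i=a_i/s$. We have a $k$-configuration, and $\hat h\le h_0$ gives $\hat h_\Delta(\bar u)\le J\sigma/s$. So for each $\eta>0$ there are $v\in\Delta$ and $t\in(0,1]$ with

$$\|v-\bar u\|<\eta,\qquad h_0(tv)/t\le J\sigma/s+\eta .$$

The linear map $(\beta_i)\mapsto(\sum\beta_iu_i,\sum\beta_i)$ has a linear right inverse on its range. Hence we can write $v=\sum_{i\in I}\beta_iu_i$, where $\sum\beta_i=1$ and $\beta_i\to\alpha_i$ as $\eta\downarrow0$. For small $\eta$ all $\beta_i$ are positive, and convexity gives $tv\in U$ and

$$\sum_{i\in I}\beta_ig(u_i)\in g(v)+D\subset\tfrac1t g(tv)+D .$$

By Lemma 2(a),

$$s\sum_{i\in I}\beta_ig(u_i)+\lambda(J\sigma+s\eta)c\ \in\ \tfrac st\,g(tv)+\lambda(J\sigma+s\eta)c+D\ \subset\ Q_\lambda .$$

Letting $\eta\downarrow0$ yields $z\in Q_\lambda$. The last assertion follows from the case $k=2$ and the monotonicity in Lemma 2(a). ∎

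We finish this section with a sufficient condition for quasi proper efficiency. After a large linear perturbation, the scalar inequalities are needed only near the kernel of the perturbation.

**Lemma 3** *Let $C\in\overline{\mathcal H}$, let $\Xi\subset D^{s+}$ be finite and nonempty, and let $P:\mathbb R^m\to\mathbb R^n$ be linear with $\xi\circ P=0$ for all $\xi\in\Xi$. Suppose that there is $\beta>0$ such that every vector $y=g(u)+h_0(u)c$, with $u\in U\setminus\{0\}$ and $c\in C$, satisfies*

$$\max_{\xi\in\Xi}\langle\xi,y\rangle\ge0\qquad\text{or}\qquad\|y\|\le\beta\|Pu\| .$$

*Then $x_0\in\operatorname{QPE}(f-tP,S,C,h)$ for all sufficiently large $t$.*

*Proof* Take $D'$ and $\delta$ from Lemma 1(a) with $N=\operatorname{cl}\operatorname{cone}C$. Then $D'\in\mathcal G(C)$. Suppose that $t>0$ and $z=y-tPu\in-\operatorname{int}D'$ for one of the above vectors $y$. For all $\xi\in\Xi$,

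$$\langle\xi,y\rangle=\langle\xi,z\rangle\le-\delta\|z\|<0 .$$

Hence $0<\|y\|\le\beta\|Pu\|$. Fixing $\xi\in\Xi$, we also get $\|z\|\le\|\xi\|\|y\|/\delta$, so

$$t\|Pu\|\le\|y\|+\|z\|\le\beta(1+\|\xi\|/\delta)\|Pu\| .$$

This is impossible for $t>\beta(1+\|\xi\|/\delta)$. ∎

## 4 Scalarization results

### 4.1 Linear scalarization with a factor

In the first theorem neither $f$, $S$ nor $h$ is required to be convex.

**Theorem 1** *Let $C\in\overline{\mathcal H}$ be coradiant, let $(\mathcal P)$ be $K$-nearly subconvexlike at $x_0$, and let $x_0\in\operatorname{QPE}(f,S,C,h)$.*

*(a) The point $x_0$ is linearly scalarizable with factor $K^{\lceil\log_2n\rceil}$.*

*(b) If $\gamma(C)<+\infty$, it is linearly scalarizable with factor $\gamma(C)\Lambda_n(K)$, where $\Lambda_n(K)$ is given by (1). For convex $C$ this factor is $\Lambda_n(K)$.*

*Proof* Grouping terms in pairs and using induction on $j$, we see that

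$$\text{every sum of $2^j$ elements of $Q_{K^j}$ belongs to $Q_1$.} \tag{4}$$

(a) Take $j=\lceil\log_2n\rceil$ in (4), add zero terms if necessary, and apply Lemma 2(b).

(b) Write $\Lambda=\Lambda_n(K)$. By Lemma 2(b) and Remark 1, it suffices to show that $z\in Q_1$ for $z$ as in (3) with $k=n$ and $\mu=\Lambda$.

Order the indices so that the numbers $w_i=a_ih_0(u_i)$ are nonincreasing. Put $l_i=\nu$ for the first $2^{\nu+1}-n$ indices and $l_i=\nu+1$ for the remaining $2(n-2^\nu)$. The numbers $K^{l_i}$ are nondecreasing and their mean is $\Lambda$. By Chebyshev's sum inequality,

$$\tau:=\sum_{i=1}^nw_iK^{l_i}\le\Lambda\sum_{i=1}^nw_i=\Lambda\sigma .$$

Therefore $z=\sum_iz_i$, where

$$z_i=a_ig(u_i)+\Big(K^{l_i}w_i+\frac{\Lambda\sigma-\tau}{n}\Big)c\ \in Q_{K^{l_i}}$$

by Lemma 2(a). Adding the terms with $l_i=\nu+1$ in pairs produces $n-2^\nu$ elements of $Q_{K^\nu}$. So $z$ is a sum of $(2^{\nu+1}-n)+(n-2^\nu)=2^\nu$ elements of $Q_{K^\nu}$, and (4) gives $z\in Q_1$. ∎

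**Remark 2** For $K=1$, Theorem 1(a) is [13, Theorem 6], and the separation step in Lemma 2(b) is the one used in [9,13]. The dyadic grouping in (4) is familiar from the theory of quasi-norms of Aoki and Rolewicz [1,18].

For convex problems the factor can be expressed through $C$ and $h$ alone.

**Theorem 2** *Let $(\mathcal P)$ be convex, let $C\in\overline{\mathcal H}$ be coradiant, and suppose that $\gamma(C)J_n(h)<+\infty$. If $x_0\in\operatorname{QPE}(f,S,C,h)$, then $x_0$ is linearly scalarizable with factor $\gamma(C)J_n(h)$.*

*Proof* Apply Proposition 1 with $k=n$ and $\lambda=1$, and then Lemma 2(b). ∎

### 4.2 Optimality of the factors

Keep $m$, $n$, $D$ and $x_0$ fixed. Let $R^*(C,h)\in[1,+\infty]$ be the infimum of the numbers $R\ge1$ with the following property: in every convex problem with $x_0\in\operatorname{QPE}(f,S,C,h)$, the point $x_0$ is linearly scalarizable with factor $R$. We shall use the nondegeneracy condition

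$$\exists\,\xi_1\in D^{s+},\ \delta_0>0:\qquad\langle\xi_1,c\rangle\ge\delta_0(1+\|c\|),\quad\forall c\in C. \tag{A}$$

It holds, for example, whenever $C\subset D$ and $0\notin\operatorname{cl}C$.

**Theorem 3** *Let $C\in\overline{\mathcal H}$ be coradiant.*

*(a) If $\hat h$ is not identically zero, then $R^*(C,h)\ge\gamma(C)$.*

*(b) Suppose that (A) holds and let $k\le n$. Then $R^*(C,h)\ge J_k(h)$ under either of the following conditions:*

*(i) $\kappa_C(\zeta)>0$ for some $\zeta\in D^+\setminus D^{s+}$;*

*(ii) $k\le m$ and $\hat h$ is continuous on $\mathbb R^m\setminus\{0\}$.*

*Proof* In a convex problem, $\langle\xi,g(tu)\rangle\le t\langle\xi,g(u)\rangle$ for $\xi\in D^+$, $u\in U$ and $t\in(0,1]$. Writing (2) at $tu$, dividing by $t$ and taking the infimum over $t$, we see that (2) implies

$$\langle\xi,g(u)\rangle+R\kappa_C(\xi)\hat h(u)\ge0,\qquad\forall u\in U\setminus\{0\}. \tag{5}$$

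For each $R\geq 1$ below the claimed bound, we construct a convex problem in which $x_0$ is quasi proper efficient and (5) fails for every $\xi\in D^{s+}\cap C^+$.

(a) Let $1\le R<\gamma(C)$. Choose $\bar c\in\operatorname{conv}C$ with $R\bar c\notin\widetilde C$, and then $d\in D\setminus\{0\}$ so small that $y=R\bar c+d\notin\widetilde C$. Take $u\ne0$ with $\hat h(u)>0$, and define $U=\{su:0\le s\le1\}$ and $g(su)=-s\hat h(u)y$. For $\xi\in D^{s+}\cap C^+$ we have $\langle\xi,y\rangle>R\kappa_C(\xi)$, so (5) fails at $u$.

Let $N=\operatorname{cl}\operatorname{cone}(C-y)\cup\operatorname{cl}\operatorname{cone}C$. We claim that $N\cap(-D)=\{0\}$. Otherwise, since $C\in\overline{\mathcal H}$, there are $c_j\in C$ such that $(c_j-y)/\|c_j-y\|$ converges to a unit vector of $-D$. If $(c_j)$ is unbounded, this vector lies in $\operatorname{cl}\operatorname{cone}C$, which is impossible. If $(c_j)$ is bounded, it has a cluster point $c\in\operatorname{cl}C$ with $c-y\in-D$. This contradicts $y\notin\widetilde C$, and the claim follows.

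Lemma 1(a) now gives $D'\in\mathcal G(C)$ with $N\cap(-\operatorname{int}D')=\emptyset$. For $s\in(0,1]$ and $c\in C$,

$$g(su)+h_0(su)c=s\hat h(u)(\theta c-y)\in N,\qquad\text{where }\theta=\frac{h_0(su)}{s\hat h(u)}\ge1 .$$

Hence $x_0$ is quasi proper efficient.

(b) Let $1\le R<J_k(h)$. There is a $k$-configuration with

$$R\sum_i\alpha_i\hat h(u_i)<\hat h_\Delta(\bar u). \tag{6}$$

We may assume that its points are affinely independent. Indeed, let $\sum b_iu_i=0$ and $\sum b_i=0$ be a nontrivial relation, with its sign chosen so that $\sum b_i\hat h(u_i)\ge0$. Subtract from $(\alpha_i)$ the largest multiple of $(b_i)$ that keeps the weights nonnegative, and discard the points of weight zero. The barycenter is unchanged and the left side of (6) does not increase. The right side does not decrease, because $\Delta$ is replaced by a subset.

Under (ii) we may even assume that the points are linearly independent, since (6) survives small perturbations of them.

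Choose $\rho,\rho'$ with $R\sum_i\alpha_i\hat h(u_i)<\rho<\rho'<\hat h_\Delta(\bar u)$. Put $U=\operatorname{conv}(\Delta\cup\{0\})$, let $V$ be the linear span of $\Delta$, and let $\xi_1$ be as in (A). We shall construct

- a linear form $\ell$, positive on $\Delta$, with $\ell(\bar u)=1$;
- a vector $e\in C+(D\setminus\{0\})$ and a Lipschitz $D$-convex mapping $g_0$, affine on $\Delta$, with $g_0(0)=0$ and $g_0(\bar u)=-\rho e$;
- a vector $\xi_2\in D^{s+}$ and a linear mapping $P$ with $\xi_1\circ P=\xi_2\circ P=0$ and $V\cap\ker P=\mathbb R\bar u$;
- a number $\delta>0$ such that

$$\max_{i=1,2}\big(\langle\xi_i,g_0(u)\rangle+\kappa_C(\xi_i)h_0(u)\big)\ge0\quad\text{if }u\in U\setminus\{0\}\text{ and }\Big\|\frac u{\ell(u)}-\bar u\Big\|<\delta. \tag{7}$$

*Case 1: the points $u_i$ are linearly independent.* Choose $\ell$ with $\ell(u_i)=1$ for all $i$, and put $\xi_2=\xi_1$. Since $\kappa_C(\xi_1)>0$, there is $e\in C+(D\setminus\{0\})$ with $\rho\langle\xi_1,e\rangle\le\rho'\kappa_C(\xi_1)$. Let $g_0(u)=-\rho\ell(u)e$, and choose $\delta$ so that $\hat h(v)\ge\rho'$ for all $v\in\Delta$ with $\|v-\bar u\|<\delta$.

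For $u$ as in (7) we have $0<\ell(u)\le1$ and $u/\ell(u)\in\Delta$. Hence $h_0(u)\ge\ell(u)\hat h(u/\ell(u))\ge\rho'\ell(u)$, which gives (7). The mapping $P$ exists because $\dim V-1\le n-1=\dim\xi_1^\perp$.

*Case 2: the points $u_i$ are linearly dependent.* Here (i) is in force, so there is $d\in D\setminus\{0\}$ with $\langle\zeta,d\rangle=0$. By affine independence, the coefficients of a nontrivial linear relation among the $u_i$ have nonzero sum. Thus $0\in\operatorname{aff}\Delta$. It follows that $V=\operatorname{aff}\Delta$, that $\dim V\le n-1$, and that $\Delta$ is a neighbourhood of $\bar u$ in $V$. Since $\rho'<\hat h_\Delta(\bar u)$, there are $\tau_0>1$ and $\delta>0$ with

$$\hat h(\tau_0v)\ge\tau_0\rho'\qquad\text{for all }v\in V\text{ with }\|v-\bar u\|<\delta. \tag{8}$$

Obtain $\ell$ by strictly separating $0$ from $\Delta$ and normalizing, and put $a=\min_\Delta\ell\in(0,1]$. Choose first $e\in C+(D\setminus\{0\})$ and then $b>0$ so that

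$$\rho\langle\zeta,e\rangle<\rho'\kappa_C(\zeta),\qquad b(1-1/\tau_0)\langle\xi_1,d\rangle\ge\rho\langle\xi_1,e\rangle. \tag{9}$$

For small $\varepsilon>0$, the vector $\xi_2=\zeta+\varepsilon\xi_1\in D^{s+}$ satisfies

$$\rho\langle\xi_2,e\rangle+\frac ba\langle\xi_2,d\rangle\le\rho'\kappa_C(\zeta)\le\rho'\kappa_C(\xi_2). \tag{10}$$

Define

$$\psi(\tau)=b\max\{\tau-1,\ (1-1/a)\tau\},\qquad g_0(u)=-\rho\ell(u)e+\psi(\ell(u))d .$$

The function $\psi$ is convex and Lipschitz, $\psi(0)=0$, and $\psi(\tau)=b(\tau-1)$ for $\tau\ge a$. So $g_0$ has the listed properties.

Let $u$ be as in (7) and put $\tau=\ell(u)>0$. If $\tau\ge\tau_0$, then $\langle\xi_1,g_0(u)\rangle\ge0$ by (9). If $\tau\le\tau_0$, then (8) gives $h_0(u)\ge(\tau/\tau_0)\hat h(\tau_0u/\tau)\ge\tau\rho'$. Since $\psi(\tau)\ge-b\tau/a$, (10) then yields

$$\langle\xi_2,g_0(u)\rangle\ge-\tau\rho'\kappa_C(\xi_2)\ge-\kappa_C(\xi_2)h_0(u).$$

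This proves (7). The mapping $P$ exists because $\dim V-1\le n-2\le\dim(\xi_1^\perp\cap\xi_2^\perp)$.

*Conclusion in both cases.* We check the hypothesis of Lemma 3 for $g_0$ and $\Xi=\{\xi_1,\xi_2\}$. For the points $u$ covered by (7), the first alternative of that lemma holds.

The set $\{u/\ell(u):u\in U\setminus\{0\}\}=\{u/\ell(u):u\in\Delta\}$ is compact, and $P$ vanishes on it only at $\bar u$. So there is $\beta_1>0$ with $\|u\|\le\beta_1\|Pu\|$ for all remaining points $u\in U\setminus\{0\}$. For such $u$, let $y=g_0(u)+h_0(u)c$ with $c\in C$, and suppose that $\langle\xi_1,y\rangle<0$. By (A), $\delta_0h_0(u)\|c\|\le\|\xi_1\|\|g_0(u)\|$, whence

$$\|y\|\le(1+\|\xi_1\|/\delta_0)\|g_0(u)\|. \tag{11}$$

As $g_0$ is Lipschitz and vanishes at $0$, we obtain $\|y\|\le\beta\|Pu\|$ with $\beta$ independent of $u$ and $c$.

By Lemma 3, for large $t$ the point $x_0$ is quasi proper efficient in the convex problem given by $U$ and $g=g_0-tP$. This mapping $g$ is affine on $\Delta$, and $g(\bar u)=-\rho e$. If (5) held for some $\xi\in D^{s+}\cap C^+$, averaging over the points $u_i$ would give

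$$0\le-\rho\langle\xi,e\rangle+R\kappa_C(\xi)\sum_i\alpha_i\hat h(u_i)\le\rho\big(\kappa_C(\xi)-\langle\xi,e\rangle\big).$$

The last expression is negative because $e\in C+(D\setminus\{0\})$ and $\xi\in D^{s+}$. This contradiction ends the proof. ∎

For the usual approximation sets the upper and lower bounds coincide.

**Corollary 1** *Suppose that $D$ is not a ray and that $C=q+D$ with $q\in D\setminus\{0\}$. Then, for every $m$ and every error function $h$,*
$$R^*(C,h)=J_n(h).$$

*Proof* The set $C$ is convex and coradiant, belongs to $\overline{\mathcal H}$ and satisfies (A). By Theorems 2 and 3(b), it remains to verify (i).

Take $\xi\in D^{s+}$ with $\langle\xi,q\rangle=1$. The compact base $B=\{d\in D:\langle\xi,d\rangle=1\}$ contains a point other than $q$. So there is $\eta\in\mathbb R^n$ with $\mu:=\min_{d\in B}\langle\eta,d\rangle<\langle\eta,q\rangle$. Then $\zeta=\eta-\mu\xi$ belongs to $D^+\setminus D^{s+}$, and $\kappa_C(\zeta)=\langle\zeta,q\rangle>0$. ∎

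We can now show that $\Lambda_n(K)$ cannot be reduced in Theorem 1. Since $\Lambda_1(K)=1$, only $n\ge2$ matters.

**Corollary 2** *Let $D$ and $C$ be as in Corollary 1, let $m=n$ and let $K\ge1$. There is an error function $h$ such that every convex problem is $K$-nearly subconvexlike at $x_0$ and $R^*(C,h)=\Lambda_n(K)$.*

*Proof* For $v=(v_1,\dots,v_n)$ with support $I(v)=\{i:v_i\ne0\}$, put

$$h_0(v)=\inf\Big\{\sum_{i\in I(v)}K^{l_i}|v_i|:\ l_i\in\{0,1,2,\dots\},\ \sum_{i\in I(v)}2^{-l_i}\le1\Big\},$$

and let $h(x,z)=h_0(x-z)$. The function $h_0$ is finite and positively homogeneous, and $h_0\ge\|\cdot\|_1$. In particular, $\hat h=h_0$ off the origin.

Let $(l_i)$ and $(l_i')$ be admissible for $v$ and $v'$, and extend them by $+\infty$ off the supports. Then $1+\min\{l_i,l_i'\}$, $i\in I(v+v')$, is admissible for $v+v'$. This shows that $h_0(v+v')\le K(h_0(v)+h_0(v'))$, so $J_2(h)\le K$. By Proposition 1, every convex problem is $K$-nearly subconvexlike at $x_0$, and Theorem 1(b) gives $R^*(C,h)\le\Lambda_n(K)$.

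For the reverse inequality, let $\phi$ be the affine function that agrees with the convex nonincreasing function $s\mapsto s^{-\log_2K}$ at $2^{-\nu-1}$ and $2^{-\nu}$. Then $\phi$ is nonincreasing, $\phi(2^{-l})\le K^l$ for every integer $l\geq0$, and $\phi(1/n)=\Lambda_n(K)$ by (1). Hence $\sum_{i=1}^n2^{-l_i}\le1$ implies

$$\sum_{i=1}^nK^{l_i}\ge n\,\phi\Big(\frac1n\sum_{i=1}^n2^{-l_i}\Big)\ge n\Lambda_n(K).$$

Thus $h_0(v)\ge n\Lambda_n(K)\min_iv_i$ when all coordinates of $v$ are positive. Consider the configuration formed by the $n$ canonical basis vectors with equal weights. At these vectors $\hat h=1$, while $\hat h_\Delta(\bar u)\ge\Lambda_n(K)$. So $J_n(h)\ge\Lambda_n(K)$, and Corollary 1 applies. ∎

**Remark 3** The function $h_0$ in this proof is borrowed from coding theory. The constraint is Kraft's inequality [14], and the objective is the exponential cost studied by Campbell [2].

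The next corollary identifies when the characterization in [13, Corollary 2] is valid at $x_0$ for the whole class of convex problems.

**Corollary 3** *Let $m,n\ge2$, let $C\in\overline{\mathcal H}$ be coradiant and satisfy (A), and let $\hat h$ be continuous on $\mathbb R^m\setminus\{0\}$ and not identically zero. The following are equivalent.*

*(a) In every convex problem, $x_0\in\operatorname{QPE}(f,S,C,h)$ if and only if $x_0$ is linearly scalarizable with factor $1$.*

*(b) In every convex problem, the cone $Q_1$ is convex.*

*(c) The set $\operatorname{cl}(C+D)$ is convex, and $\hat h$ is convex on every segment that does not contain $0$.*

*Proof* By continuity of $\hat h$, statement (c) is equivalent to $\gamma(C)=J_2(h)=1$. So (a) implies (c) by Theorem 3, with $k=2$ and condition (ii), and (c) implies (b) by Proposition 1. Finally, (b) implies (a) by Theorem 1(a) with $K=1$ and [13, Theorem 4(c)]. ∎

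**Example 1** Let $D$ and $C$ be as in Corollary 1, so that $n\ge2$.

(a) Let $h_0(u)=\|u\|_p$ with $0<p\le1$. Then $\hat h=h_0$, and
$$J_k(h)=\min\{m,k\}^{1/p-1}.$$
The upper bound follows from $\|\sum_{i=1}^kv_i\|_p\le k^{1/p-1}\sum_{i=1}^k\|v_i\|_p$ and $\|\cdot\|_1\le\|\cdot\|_p\le m^{1/p-1}\|\cdot\|_1$. It is attained by $\min\{m,k\}$ canonical basis vectors with equal weights. Hence $R^*(C,h)=\min\{m,n\}^{1/p-1}$.

(b) Let $h_0(u)=\omega(\|u\|)$ for $u\ne0$, where $\omega:(0,\infty)\to(0,\infty)$ is concave. Put $a=\omega(0+)$ and $b=\lim_{r\to\infty}\omega(r)/r$. Then
$$R^*(C,h)=\sup_{r>0}\frac{\omega(r)}{a+br},$$
which is read as $+\infty$ if $a=b=0$. Indeed, concavity gives $\hat h=h_0$ and $\omega(r)\ge a+br$. Comparison with the convex function $a+b\|\cdot\|$ then gives the upper bound for $J_n(h)$. For the lower bound, fix a unit vector $w$ and write $rw$ as a convex combination of $r_1w$ and $r_2w$. As $r_1\downarrow0$ and $r_2\to\infty$, the corresponding average of $\omega(r_1)$ and $\omega(r_2)$ tends to $a+br$.

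Within this class, the factor is $1$ exactly when $\omega$ is affine, that is, for the errors of Kutateladze and Loridan and their sums. It is $3/2$ for $\omega(r)=1+\sqrt r+r$. It is infinite for $r^p$ with $0<p<1$, for $\min\{r,1\}$ and for $\log(1+r)$.

(c) The cones $Q_\lambda$ depend on the problem only through the set of pairs $(g(u),h_0(u))$. Let $A$ be any $n\times m$ matrix, $x_0=0$, $S=\mathbb R^m$, $f(x)=A(x_1^2,\dots,x_m^2)^\top$ and $h(x,z)=\|x-z\|_1^2$. This problem is in general nonconvex. It has the same pairs as the linear problem $w\mapsto Aw$ on $\mathbb R^m_+$ with error $\|w\|_{1/2}$. By (a) and Proposition 1, it is $2$-nearly subconvexlike at $0$, so Theorem 1 applies.

## 5 Existence of proper subgradients for vector mappings

In this section $S=\operatorname{dom}f$. According to [13, Definition 5], the proper $(C,h)$-subdifferential $\partial^{\rm PE}_{C,h}f(x_0)$ is the set of linear mappings $T:\mathbb R^m\to\mathbb R^n$ with $x_0\in\operatorname{QPE}(f-T,S,C,h)$. Put

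$$\Gamma=\{(u,\ g(u)+h_0(u)c):\ u\in U\setminus\{0\},\ c\in C\}.$$

The existence result [13, Theorem 8] requires $C$ to be coradiant and $\Gamma$ to lie in one closed convex cone that meets $\{0\}\times(-D)$ only at the origin. Lemma 3 allows several convex cones together with a nonconvex one.

**Theorem 4** *Let $C\in\overline{\mathcal H}$. Let $M_1,\dots,M_r$, $r\ge1$, be closed convex cones in $\mathbb R^m\times\mathbb R^n$, let $N\subset\mathbb R^m\times\mathbb R^n$ be a closed cone, and let $L$ be a linear subspace of $\mathbb R^m$. Suppose that*

*(a) $\Gamma\subset M_1\cup\dots\cup M_r\cup N$;*

*(b) the cones $V_j=\{y:(0,y)\in M_j\}$ satisfy $V_j\cap(-D)=\{0\}$ for all $j$ and are pointed for $j\ge2$;*

*(c) $N\cap(L\times\mathbb R^n)=\{(0,0)\}$.*

*If $r+\operatorname{codim}L\le n$, then $\partial^{\rm PE}_{C,h}f(x_0)\ne\emptyset$.*

*Proof* Consider the convex cones $W_j=\{\xi:(x^*,\xi)\in M_j^+\text{ for some }x^*\}$. By (b) and Lemma 1(b), applied in $\mathbb R^m\times\mathbb R^n$ with the cone $\{0\}\times D$, each $W_j$ meets $D^{s+}$.

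The bipolar theorem gives $W_j^+=V_j$, and so $\operatorname{cl}W_j=V_j^+$. For $j\ge2$ the closed convex cone $V_j$ is pointed, so $V_j^+$ and hence $W_j$ are solid. Since $D^{s+}$ is open and $W_j\subset\operatorname{cl}\operatorname{int}W_j$, the set $W_j\cap D^{s+}$ is solid for $j\ge2$.

As $r\le n$, we can successively choose linearly independent vectors $\xi_j\in W_j\cap D^{s+}$. Take $x_j^*$ with $(x_j^*,\xi_j)\in M_j^+$. By linear independence there is a linear mapping $T_0$ with $\xi_j\circ T_0=-x_j^*$ for all $j$. Then

$$\langle\xi_j,y-T_0u\rangle=\langle\xi_j,y\rangle+\langle x_j^*,u\rangle\ge0,\qquad\forall(u,y)\in M_j. \tag{12}$$

The subspace $\bigcap_j\xi_j^\perp$ has dimension $n-r\ge\operatorname{codim}L$. So there is a linear mapping $P$ with values in this subspace and with kernel $L$. By (c), $\|Pu\|$ is positive on the compact set of unit vectors $(u,y)$ of $N$. Hence, for some $\beta>0$,

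$$\|y-T_0u\|\le\beta\|Pu\|,\qquad\forall(u,y)\in N. \tag{13}$$

By (a), (12) and (13), Lemma 3 applies to $f-T_0$ with $\Xi=\{\xi_1,\dots,\xi_r\}$. Thus $T_0+tP\in\partial^{\rm PE}_{C,h}f(x_0)$ for large $t$. ∎

**Remark 4** The choice $r=1$, $N=\{(0,0)\}$ and $L=\mathbb R^m$ gives [13, Theorem 8], without the assumption that $C$ is coradiant.

**Corollary 4** *Let $\emptyset\ne C\subset D\setminus\{0\}$. Then $\partial^{\rm PE}_{C,h}f(x_0)\ne\emptyset$ in each of the following cases.*

*(a) We have $m<n$, and there is $b>0$ with $\|f(x)-f(x_0)\|\le b\|x-x_0\|$ for all $x\in S$.*

*(b) There are $D$-convex mappings $f^1,\dots,f^n:\mathbb R^m\to\mathbb R^n$ with $f^j(x_0)=f(x_0)$ for all $j$ and $f(x)\in\{f^1(x),\dots,f^n(x)\}$ for all $x\in S$.*

*Proof* (a) Take $\xi\in D^{s+}$ and $\delta_0>0$ with $\langle\xi,d\rangle\ge\delta_0\|d\|$ on $D$. As in (11), every $(u,y)\in\Gamma$ with $\langle\xi,y\rangle<0$ satisfies $\|y\|\le\beta\|u\|$, where $\beta=b(1+\|\xi\|/\delta_0)$. Apply Theorem 4 with $r=1$, $L=\{0\}$, $M_1=\{(u,y):\langle\xi,y\rangle\ge0\}$ and $N=\{(u,y):\|y\|\le\beta\|u\|\}$.

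(b) Let $\xi_1,\dots,\xi_n\in D^{s+}$ be a basis of $\mathbb R^n$, and let $x_{ij}^*$ be a subgradient of the finite convex function $\xi_i\circ f^j$ at $x_0$. Apply Theorem 4 with $r=n$, $L=\mathbb R^m$, $N=\{(0,0)\}$ and
$$M_j=\{(u,y):\langle\xi_i,y\rangle\ge\langle x_{ij}^*,u\rangle,\ i=1,\dots,n\}.\qquad∎$$

**Example 2** Let $x_0=0$, $S=\mathbb R^m$ and $q\in D\setminus\{0\}$.

(a) Let $m=1$, $n\ge2$, $C=q+D$, $h(x,z)=|x-z|$ and $f(x)=-2|x|q$. Every convex cone containing $\Gamma$ contains $(1,-q)+(-1,-q)=(0,-2q)$, so [13, Theorem 8] does not apply. Either part of Corollary 4 gives a proper subgradient.

(b) The bound $r+\operatorname{codim}L\le n$ cannot be relaxed. Let $r\ge1$ and $s\ge0$ satisfy $r+s=n+1$. Take $m=n$ and write $u=(v,w)\in\mathbb R^{r-1}\times\mathbb R^s$. Choose linear forms $\ell_1,\dots,\ell_r$ on $\mathbb R^{r-1}$ whose maximum $p(v)$ is positive for $v\ne0$. Set
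$$h_0(u)=\max\{p(v),\|w\|\},\qquad h(x,z)=h_0(x-z),\qquad C=\{q\},\qquad f(u)=-2h_0(u)q .$$
Conditions (a)–(c) of Theorem 4 hold with
$$M_j=\{(v,w,y):y=-\ell_j(v)q\},\qquad N=\{(v,w,-\|w\|q):p(v)\le\|w\|\}$$
and $L=\{(v,w):w=0\}$, which has codimension $s$.

However, for every linear $T:\mathbb R^n\to\mathbb R^n$, the induced mapping into $\mathbb R^n/\mathbb Rq$ has a nontrivial kernel. So there is $u\ne0$ with $Tu=\alpha q$, and after a change of sign we may assume $\alpha\ge0$. Then
$$f(u)-Tu+h_0(u)q=-(h_0(u)+\alpha)q\in-\operatorname{int}D'$$
for every $D'\in\mathcal G(C)$. Hence $\partial^{\rm PE}_{C,h}f(0)=\emptyset$.

## 6 Conclusions

For coradiant sets $C$, quasi proper efficient solutions remain linearly scalarizable under $K$-near subconvexlikeness, at the price of a factor in the error. For convex $C$, the best factor depending only on $n$ and $K$ is $\Lambda_n(K)$. For convex problems with $C=q+D$, $q\in D\setminus\{0\}$ and $D$ not a ray, the best factor for a given $h$ is $J_n(h)$. The perturbation lemma used for the lower bounds also gives proper subgradients under a covering condition with an optimal dimension count.

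When both $\gamma(C)$ and $J_n(h)$ exceed one, Theorems 2 and 3 give only
$$\max\{\gamma(C),J_n(h)\}\le R^*(C,h)\le\gamma(C)J_n(h),$$
under the hypotheses of Theorem 3 with $k=n$. We have not determined the exact value in this case.
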